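# Majority-of-Three for Every Learner? The Sample Complexity of Black-Box Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A majority vote of three empirical risk minimizers (ERMs) removes the logarithmic factor from the error of a single ERM and is an optimal PAC learner. Since voting can be wrapped around any algorithm, one may hope that some ensemble does the same for every learner. We show that none does, and we determine what is possible instead.

Suppose a learner reaches expected error $\eta$ from $m$ examples on every distribution, and let $\phi(t)=\frac1t\ln\frac1{4t(1-t)}$. Provided $m/\phi(\eta)$ exceeds a universal constant, reaching error $\varepsilon\le\eta$ by black-box use of this learner takes $\Theta(m\,\phi(\varepsilon)/\phi(\eta))$ examples in the worst case. The lower bound allows unlimited computation, arbitrary adaptive calls during training, and any rule for combining the answers. In particular, boosting an $m$-sample weak learner with advantage $\gamma$ has sample complexity $\Theta\big(\frac{m}{\gamma^2\varepsilon}\log\frac1\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$.

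## 1 Introduction

In realizable PAC learning, a learner sees a sample $S=(X_1,\dots,X_n)$ drawn i.i.d. from an unknown distribution $P$ on an instance space $\mathcal X$. The sample is labelled by an unknown target $f^\star:\mathcal X\to\{0,1\}$. The learner seeks a function $f$ with small error $\operatorname{err}_P(f)=\Pr_{X\sim P}[f(X)\ne f^\star(X)]$.

Suppose $f^\star$ lies in a class of VC dimension $d$. An ERM returns any member of the class that is consistent with the sample. With probability $1-\delta$, its error is [BEHW89]

$$
O\left(\frac dn\log\frac nd+\frac1n\log\frac1\delta\right). \tag{1}
$$

The optimal error is the same expression without the factor $\log(n/d)$. Hanneke [Han16], following Simon [Sim15], first attained it by a vote of many ERMs, and Larsen [Lar23] showed that bagging also works. Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [AHLZ24] proved that *Majority-of-Three*, the vote of three ERMs trained on disjoint samples, is optimal in expectation. They conjectured the same with high probability, which Rawal and Zhivotovskiy [RZ26] confirmed.

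These algorithms use the ERM only as a subroutine and never consult the class. Their analyses, however, need a special property: an ERM trained on $P$ is also accurate on any region that happens to receive enough examples. A general learner promises accuracy only on the distribution it was trained on. As noted in [AHLZ24], there is an older majority of three, due to Schapire [Sch90], that accepts an arbitrary learner. Its recursive use, however, costs logarithmic factors.

### 1.1 An optimal ensemble for every learner?

Can one have the generality of Schapire's vote together with the optimality of Majority-of-Three? To pose the question, we first fix what may be assumed of the learner and what may be done with it.

A *base learner* $A$ is a possibly randomized map from labelled sequences to functions $\mathcal X\to\{0,1\}$. Write $A_Z$ for its output on the points $Z$ labelled by $f^\star$. We call $A$ an **$(m,\eta)$-learner** for $f^\star$ if

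$$
\mathbb E_{Z\sim Q^m}\big[\operatorname{err}_Q(A_Z)\big]\le\eta\qquad\text{for every distribution }Q\text{ on }\mathcal X .
$$

An **ensemble** is a randomized algorithm, defined for all instance spaces, that receives $n$ labelled examples and oracle access to $A$.

- It may call $A$ adaptively on any labelled sequences, including ones with invented points or false labels.
- It sees the returned functions in full and may output any function.
- It knows all numerical parameters and has unlimited computing power.

We require only that the total length of its calls is at most some number $q$, however large, that does not depend on $\mathcal X$. All the votes above are ensembles, as are stacking and AdaBoost with resampling.

The answer is governed by two functions on $(0,1/2)$:

$$
\Lambda(t)=\ln\frac1{4t(1-t)},\qquad \phi(t)=\frac{\Lambda(t)}t .
$$

For $t\le1/4$ we have $\phi(t)=\Theta(\frac1t\log\frac1t)$. For $\gamma\le1/4$ we have $\phi(\frac12-\gamma)=\Theta(\gamma^2)$. Our first result says what a vote on disjoint samples can achieve.

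**Theorem 1.1.** *There is a universal constant $C_1$ such that the following holds for all $m\ge1$ and $0<\varepsilon\le\eta<1/2$. Some ensemble with*
$$n\le C_1\,m\,\phi(\varepsilon)/\phi(\eta)$$
*examples turns every $(m,\eta)$-learner into an $(n,\varepsilon)$-learner for the same target. It calls the base learner only on disjoint subsequences of its sample.*

Our main result is that no ensemble does better.

**Theorem 1.2.** *There are universal constants $c_0,C_0>0$ such that the following holds for all $0<\varepsilon\le\eta<1/2$ and integers $m\ge C_0\phi(\eta)$. For every ensemble with*
$$n\le c_0\,m\,\phi(\varepsilon)/\phi(\eta)$$
*examples, there are $\mathcal X$, $P$, $f^\star$ and an $(m,\eta)$-learner for $f^\star$ on which the ensemble has expected error greater than $\varepsilon$. If $\varepsilon\le1/10$, there is also such an instance on which the error exceeds $\varepsilon$ with probability at least $2/3$.*

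Think of $m/\phi(\eta)$ as the effective dimension of a learner. For a learner that meets (1) with equality, it is of order $d$. The two theorems say that an ensemble can always preserve this quantity up to a constant, and in the worst case cannot reduce it by more than a constant.

For example, one step of Schapire's construction reduces a small error $\eta$ to $O(\eta^2)$ using $O(m/\eta)$ examples, and this is optimal. The logarithm in (1) also survives when the base learner has the familiar outward properties of an ERM.

**Theorem 1.3.** *For every $d\ge1$ and every ensemble with $n\ge2d$ examples, there are $\mathcal X$, $P$, $f^\star$ and a deterministic base learner $\widehat f$ with the following properties.*

1. *The learner $\widehat f$ is consistent with every correctly labelled input.*
2. *It satisfies (1) for every distribution, every sample size and every $\delta$, with a universal constant.*
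3. *With probability at least $2/3$, the ensemble run on $\widehat f$ has error $\Omega\big(\frac dn\log\frac nd\big)$ under $P$.*

Finally, we determine the dependence on the confidence. Call $A$ a *classical $\gamma$-weak learner* if, on every distribution, its error is at most $1/2-\gamma$ with probability at least $2/3$.

**Theorem 1.4.** *Let $\varepsilon,\delta\in(0,1/10]$. Consider the least $n$ for which some ensemble guarantees error at most $\varepsilon$ with probability at least $1-\delta$.*

1. *For $(m,\eta)$-learners with $\varepsilon\le\eta<1/2$ and $m\ge C_0\phi(\eta)$, it is*
$$\Theta\left(m\,\frac{\phi(\varepsilon)}{\phi(\eta)}+\frac{\log(1/\delta)}\varepsilon\right).$$
2. *For classical $\gamma$-weak learners that use $m$ examples, with $\gamma\le10^{-3}$ and $m\ge3/\gamma^2$, it is*
$$\Theta\left(\frac{m\log(1/\varepsilon)}{\gamma^2\varepsilon}+\frac{\log(1/\delta)}\varepsilon\right).$$

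### 1.2 Earlier bounds for boosting

Upper bounds within logarithmic factors of Theorem 1.4(2) go back to Freund [Fre95]. The closest one comes from the randomized compression argument of da Cunha, Larsen and Ritzert [CLR25]. In terms of the subsample size $m$, their error bound is $O(m\log(n/\delta)/(\gamma^2n))$. For weak learners, our contribution is therefore mainly the lower bound. For small $\eta$, Theorem 1.1 gains a factor of order $\phi(\eta)$ over treating the base learner as merely weak.

A different line of work assumes that the weak hypotheses lie in a class of VC dimension $d$. The optimal sample complexity is then $\Theta(d/(\gamma^2\varepsilon)+\log(1/\delta)/\varepsilon)$, with no $\log(1/\varepsilon)$ factor [LR22]. See [CLZ26] for a refinement. In that setting, logarithmic lower bounds hold for particular algorithms such as AdaBoost [HLR23, Høg26]. Theorem 1.2 shows that without the VC assumption, every ensemble pays the logarithm.

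Blanc, Hayderi, Koch and Tan [BHKT24] measure the cost of boosting in terms of $m$, as we do, at constant $\varepsilon$. They prove an $\widetilde\Omega(m/\gamma^2)$ lower bound when the weak learner works only on smooth distributions. When it works on all distributions, they observe that $O(m/\gamma)$ examples suffice with knowledge of the class, and they ask whether an efficient booster can match this. Theorem 1.2 rules this out for ensembles, regardless of their running time.

Their observation also explains why our model must limit access to $A$. The targets for which $A$ is an $(m,\frac12-\gamma)$-learner form a class of VC dimension $O(m/\gamma)$. An algorithm that knew $A$ on every input could run Majority-of-Three on that class. Accordingly, our lower bound does not cover predictors that call $A$ again after seeing the test point, or that have extra unlabelled data from $P$. We do not know whether such calls can remove the logarithm in polynomial time.

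### 1.3 Notation

Instance spaces are finite, to avoid questions of measurability. The upper bounds make no other use of finiteness. Probabilities and expectations include the randomness of all algorithms, and different calls use independent randomness. In (1), $\log(n/d)$ stands for $\max\{1,\ln(n/d)\}$.

We write $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$. We use $\operatorname{Bin}(T,u)$ for a binomial random variable and $\operatorname{kl}(u\|v)$ for the relative entropy between Bernoulli distributions. Note that $\Lambda(\eta)=2\operatorname{kl}(\frac12\|\eta)$ and that $\Lambda$ is decreasing.

## 2 A vote on disjoint samples is optimal in expectation

In this section we prove Theorem 1.1. Throughout, $A$ is an $(m,\eta)$-learner and $\gamma=1/2-\eta$. Given functions $h_1,h_2,\dots$, let $r_t(x)$ count how many of $h_1,\dots,h_t$ err on $x$.

We use the potential function of Freund's boost-by-majority algorithm [Fre95]. As in its online version [BKL15], each round costs an amount proportional to its largest weight. We keep the weights small by replacing the step function that defines a majority with a ramp.

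**Lemma 2.1.** *Let $T,g\ge1$ be integers and $L>0$. Let $\psi:\mathbb Z\to[0,1]$ satisfy $0\le\psi(r+1)-\psi(r)\le1/L$ for all $r$. From $T$ disjoint pieces of $gm$ examples each, with at most one call to $A$ per piece, one can produce $h_1,\dots,h_T$ such that, for an independent $X\sim P$,*

$$
\mathbb E\,\psi(r_T(X))\le\mathbb E\,\psi(\operatorname{Bin}(T,\eta))+\frac{T\min\{\eta,\gamma\}}{Lg}.
$$

We first deduce the theorem from the lemma.

**Proof of Theorem 1.1.** *Case $\varepsilon\le7/15$.* Put $\theta=\eta+\gamma/2$, $L=\gamma T/2$ and $\psi(r)=\operatorname{clip}((r-\theta T)/L)$. Return the majority vote of $h_1,\dots,h_T$.

The vote errs only where $r_T\ge T/2$, and there $\psi(r_T)=1$. Also, $\psi$ vanishes for $r\le\theta T$, and $\min\{\eta,\gamma\}\le4\eta\gamma$. Lemma 2.1 and the Chernoff bound therefore bound the expected error by

$$
\exp(-T\operatorname{kl}(\theta\|\eta))+8\eta/g .
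$$

The function $u\mapsto\operatorname{kl}(u\|\eta)$ and its derivative vanish at $\eta$. Its second derivative $1/(u(1-u))$ decreases on $[\eta,1/2]$. By Taylor's formula with integral remainder, $\operatorname{kl}(\eta+t\|\eta)/t^2$ decreases on $(0,\gamma]$. Hence

$$\operatorname{kl}(\theta\|\eta)\ge\tfrac14\operatorname{kl}(\tfrac12\|\eta)=\Lambda(\eta)/8 .$$

The expected error is thus at most $\varepsilon$ for

$$T=\lceil8\ln(2/\varepsilon)/\Lambda(\eta)\rceil,\qquad g=\lceil16\eta/\varepsilon\rceil .$$

In the present case $\ln(2/\varepsilon)=O(\Lambda(\varepsilon))$. Since $\varepsilon\le\eta$, we get $T=O(\Lambda(\varepsilon)/\Lambda(\eta))$ and $g\le17\eta/\varepsilon$. This gives the claimed bound on $n=Tgm$.

*Case $\varepsilon>7/15$.* Let $\gamma'=1/2-\varepsilon$, so that $\gamma\le\gamma'<1/30$. Put

$$
T=\lceil(15\gamma'/\gamma)^2\rceil,\qquad L=5\sqrt T,\qquad g=3,\qquad
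\psi(r)=\operatorname{clip}\Big(\frac12+\frac{r-T/2}L\Big).
$$

Then $\gamma^2T\le1$. Draw $\xi$ uniformly from $[0,1]$ and return $x\mapsto\mathbf 1\{\xi<\psi(\sum_th_t(x))\}$. Since $\psi(T-r)=1-\psi(r)$, this function errs on $x$ with probability $\psi(r_T(x))$.

Let $G(u)=\mathbb E\,\psi(\operatorname{Bin}(T,u))$. Then $G(1/2)=1/2$ and

$$G'(u)=T\,\mathbb E[\psi(Y+1)-\psi(Y)],\qquad Y\sim\operatorname{Bin}(T-1,u).$$

The increment inside the expectation equals $1/L$ whenever $|Y-(T-1)/2|\le2\sqrt T$. For $u\in[\eta,1/2]$,

$$\mathbb E\,(Y-(T-1)/2)^2\le T/4+\gamma^2T^2\le5T/4,$$

so this event has probability at least $11/16>2/3$. It follows that $G(\eta)\le1/2-2\gamma T/(3L)$. By Lemma 2.1, the expected error is at most

$$\frac12-\frac{\gamma T}{3L}=\frac12-\frac{\gamma\sqrt T}{15}\le\varepsilon .$$

Finally, $n=3Tm=O(m\gamma'^2/\gamma^2)=O(m\phi(\varepsilon)/\phi(\eta))$. ∎

**Proof of Lemma 2.1.** Define $\Phi_t(r)=\mathbb E\,\psi(r+\operatorname{Bin}(T-t,\eta))$ and

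$$
w_t(x)=L\big(\Phi_t(r_{t-1}(x)+1)-\Phi_t(r_{t-1}(x))\big)\in[0,1].
$$

This weight can be computed for any labelled example. From $\Phi_{t-1}(r)=(1-\eta)\Phi_t(r)+\eta\Phi_t(r+1)$ we obtain

$$
\Phi_t(r_t(x))-\Phi_{t-1}(r_{t-1}(x))=\frac{w_t(x)}L\big(\mathbf 1\{h_t(x)\ne f^\star(x)\}-\eta\big). \tag{2}
$$

Condition on the first $t-1$ rounds, and let $W=\mathbb E_{X\sim P}w_t(X)$. If $W=0$, then (2) has expectation zero. Otherwise let $Q(x)=w_t(x)P(x)/W$. Summing (2) over $t$ shows that it suffices to produce $h_t$ with

$$
W\big(\mathbb E\operatorname{err}_Q(h_t)-\eta\big)\le\min\{\eta,\gamma\}/g. \tag{3}
$$

Accept each point $x$ of the $t$-th piece independently with probability $w_t(x)$. Given the positions of the accepted points, these points are i.i.d. from $Q$.

Suppose $\gamma\le\eta$. If at least $m$ points are accepted, run $A$ on the first $m$ of them. Otherwise let $h_t$ be the constant $0$ or the constant $1$, according to a fair coin. The left side of (3) is then at most $\gamma W\Pr[\operatorname{Bin}(gm,W)<m]$.

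Now consider $gm+1$ independent trials with success probability $W$. The quantity $W\Pr[\operatorname{Bin}(gm,W)<m]$ is the probability that the last trial succeeds and at most $m$ succeed in total. By symmetry, this is at most $m/(gm+1)\le1/g$, which proves (3).

Suppose instead that $\eta<\gamma$. Split the piece into $m$ groups of $g$ points. From each group take the first accepted point, or the last point if none is accepted, and run $A$ on these $m$ points. They are i.i.d. from a distribution $Q'$ with $Q'\ge\sigma Q$ pointwise, where

$$\sigma=1-(1-W)^g\ge\frac{gW}{1+gW}.$$

Thus $\mathbb E\operatorname{err}_Q(h_t)\le\eta/\sigma\le\eta+\eta/(gW)$, which again proves (3). ∎

## 3 A lower bound for all ensembles

We now prove Theorem 1.2. In our construction, every point carries its own randomized classifier, which the base learner uses only when that point is in its input. For any two points, the probabilities that each one's classifier errs on the other add up to slightly less than $1$. As in a symmetric zero-sum game, this alone gives an advantage on every distribution.

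An ensemble sees what its training points say about a test point, but not what the test point says about them. We arrange that a training point labelled $0$ then reveals nothing, while a training point labelled $1$ reveals $O(\gamma^2)$ nats. If the label $1$ has probability about $\varepsilon$, then about $\log(1/\varepsilon)$ nats are needed to overturn the prior. This forces $n\varepsilon\gamma^2\gtrsim\log(1/\varepsilon)$. Using $m$ independent blocks multiplies the bound by $m$.

Formally, fix $0<\gamma\le10^{-3}$, put $\beta=8\gamma$, and let $\mathcal X$ be partitioned into $k$ blocks. A *table* $H$ assigns a number $H(z,x)\in[0,1]$ to each ordered pair of distinct points in a common block. We call $H(z,\cdot)$ the *row* of $z$. Write $\ell(z,x)=|H(z,x)-f^\star(x)|$. The table is *valid* for $f^\star$ if every such pair satisfies

$$
\ell(z,x)+\ell(x,z)=1-\beta. \tag{4}
$$

Given labelled points $Z_1,Z_2,\dots$, the *table learner* $A^H$ labels each $x\in\mathcal X$ independently, as follows.

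1. If $x$ occurs in the input, it receives the label of its first occurrence.
2. Otherwise, if the input meets the block of $x$, it receives label $1$ with probability equal to the average of $H(Z_i,x)$ over the $Z_i$ in that block.
3. Otherwise it receives a fair random label.

**Lemma 3.1.** *If $H$ is valid for $f^\star$, then $A^H$ is a $(k,\frac12-2\gamma)$-learner for $f^\star$. Moreover, given $k$ examples from any distribution, its error exceeds $\frac12-\gamma$ with probability at most $1/(k\gamma^2)$.*

A *row algorithm* receives a labelled sample, adaptively reads at most $q$ rows of $H$, and outputs a function. As before, $q$ does not depend on $\mathcal X$. Any ensemble run on $A^H$ can be simulated by a row algorithm, because answering a call requires only the rows of the submitted points.

**Lemma 3.2.** *There is a universal $c>0$ such that the following holds for all $k\ge1$, $0<\gamma\le10^{-3}$ and $0<\varepsilon<1/2$. For every row algorithm with $n\le ck\phi(\varepsilon)/\gamma^2$ examples, there are a space $\mathcal X$ with $k$ blocks, a distribution $P$, a target $f^\star$ and a valid table on which its expected error exceeds $\varepsilon$. If $\varepsilon\le1/10$, there is also such an instance on which its error exceeds $\varepsilon$ with probability at least $2/3$.*

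Together with Theorem 1.1, these lemmas give the lower bound for every $\eta$.

**Proof of Theorem 1.2.** Let $\eta_0=1/2-10^{-3}$. If $\eta\ge\eta_0$, take $\gamma=1/2-\eta$ and $k=m$. Then $A^H$ is an $(m,\eta)$-learner by Lemma 3.1. Since $\phi(\eta)\ge8\gamma^2$, Lemma 3.2 gives both claims.

If $\eta<\eta_0$, take $\gamma=10^{-3}$ and

$$k=\left\lfloor\frac{m\,\phi(\eta_0)}{C_1\phi(\eta)}\right\rfloor .$$

Choosing $C_0\ge C_1/\phi(\eta_0)$ ensures $k\ge1$, and hence $k=\Omega(m/\phi(\eta))$. Theorem 1.1 turns the $(k,\eta_0)$-learner $A^H$ into an $(m,\eta)$-learner $B$, which ignores any examples it does not need. On inputs that are too short, let $B$ return the zero function.

The learner $B$ calls $A^H$ only on subsequences of its input. An ensemble run on $B$ is therefore still a row algorithm, and Lemma 3.2 applies again. ∎

**Proof of Lemma 3.1.** Fix $Q$ and let $Z\sim Q^k$. Let $\pi_b$ be the mass of block $b$, ignoring blocks of mass zero. Let $Q_b$ be the conditional distribution on block $b$, and let $k_b$ be the number of examples in it.

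Set $\ell(x,x)=(1-\beta)/2$, so that (4) also holds for $z=x$. For $z$ in block $b$, put $\bar\ell(z)=\mathbb E_{X\sim Q_b}\ell(z,X)$. Averaging (4) over $Q_b\times Q_b$ gives

$$
\mathbb E_{z\sim Q_b}\,\bar\ell(z)=(1-\beta)/2. \tag{5}
$$

Let $U=\sum_b\pi_b\mathbf 1\{k_b=0\}$ be the mass of the unseen blocks. The learner makes no errors on its input. So, given $Z$, its expected error is at most

$$
\frac U2+\sum_{b:\,k_b\ge1}\frac{\pi_b}{k_b}\sum_{i:\,Z_i\in b}\bar\ell(Z_i)
=\frac{1-\beta}2+\frac\beta2U+D_1, \tag{6}
$$

where

$$D_1=\sum_{b:\,k_b\ge1}\frac{\pi_b}{k_b}\sum_{i:\,Z_i\in b}\Big(\bar\ell(Z_i)-\frac{1-\beta}2\Big).$$

By (5), $D_1$ has mean zero given the blocks of the $Z_i$. Since $u(1-u)^k\le1/(ek)$ on $[0,1]$, we have $\mathbb EU\le1/e$. The expectation of (6) is thus at most

$$\tfrac12-4\gamma(1-1/e)\le\tfrac12-2\gamma .$$

The second claim follows from a variance calculation, given in Appendix A. ∎

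**Proof of Lemma 3.2.** We draw an instance at random and bound the algorithm's average performance. A fixed hard instance then exists by averaging.

*The instance.* Let $p\in(0,1/2]$. Each block consists of $N$ cells, and each cell consists of $M$ points. We will first take $N$ large, and then take $M$ large.

Mark one uniformly random point in each cell. Give each marked point the label $1$ independently with probability $p$, and give all remaining points the label $0$. Let $P$ be uniform on the marked points. The sample is thus obtained by choosing $n$ cells uniformly and independently. Call a marked point *fresh* if its cell is not chosen.

Put $\lambda=1-3\beta$ and $a=4\beta/\lambda$. For each unordered pair $\{z,x\}$ in a common block, draw an independent $V$ with density $30v^2(1-v)^2$ on $[0,1]$, and fill in the table as follows.

| $f^\star(z)$ | $f^\star(x)$ | $H(z,x)$ | $H(x,z)$ |
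|---|---|---|---|
| $0$ | $0$ | $\beta+\lambda V$ | $\beta+\lambda(1-V)$ |
| $0$ | $1$ | $\beta+\lambda V$ | $\lambda V$ |
| $1$ | $1$ | $\lambda(a+(1-a)V)$ | $\lambda(a+(1-a)(1-V))$ |

Since $V$ and $1-V$ have the same law, the order of two equally labelled points is immaterial. All entries lie in $[0,1]$. In the three cases, $\ell(z,x)+\ell(x,z)$ equals $2\beta+\lambda$, $1-\beta$ and $2-\lambda(1+a)$. Each of these is $1-\beta$, so the table is always valid.

Consider the law of a single entry $H(z,x)$.

- If $f^\star(z)=0$, the law does not depend on $f^\star(x)$.
- If $f^\star(z)=1$, the law is $\mu_{f^\star(x)}$, where $\mu_0$ is the law of $\lambda V$ and $\mu_1$ is the law of $\lambda(a+(1-a)V)$.

We check in Appendix A that $\rho=d\mu_1/d\mu_0$ exists and satisfies

$$
\rho\le2,\qquad \mathbb E_{\mu_0}\rho^2\le1+\chi,\qquad\text{where }\chi=10^5\gamma^2. \tag{7}
$$

*What the algorithm can know.* Define the *stopped* algorithm to follow the given one until it requests the row of a fresh point. At that moment it halts and returns the zero function.

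Let $\mathcal G$ consist of the algorithm's random bits, the chosen cells, the locations of all marks, and the labels of all non-fresh points. Let $H^\circ$ consist of the rows of all non-fresh points. The stopped run, including whether it halts early, is determined by $(\mathcal G,H^\circ)$.

If $x$ is fresh and $z$ is a non-fresh point in its block, then $H^\circ$ contains $H(z,x)$ but not $H(x,z)$. Different such entries use different variables $V$. Therefore, given $\mathcal G$, the pairs

$$\Big(f^\star(x),\ (H(z,x))_{z\text{ not fresh}}\Big),\qquad x\text{ fresh},$$

are independent of each other and of the rest of $H^\circ$.

Let $K_b$ be the number of distinct sample points with label $1$ in block $b$, so that $\mathbb EK_b\le np/k$. These are the only non-fresh points with label $1$ in that block. For fresh $x$ in block $b$, the likelihood ratio of label $1$ to label $0$ is therefore

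$$R_x=\prod_z\rho(H(z,x)),$$

where $z$ ranges over these $K_b$ points.

Given $(\mathcal G,H^\circ)$, the fresh labels are independent, with odds $pR_x/(1-p)$. So the stopped algorithm errs on the fresh points independently, and it errs on $x$ with probability at least

$$e_x=\frac{\min\{pR_x,1-p\}}{pR_x+1-p}.$$

Given $\mathcal G$ alone, the variables $e_x$ are independent, and

$$
\mathbb E[e_x\mid\mathcal G]=\mathbb E_0\min\{pR_x,1-p\}. \tag{8}
$$

Here $\mathbb E_0$ means that the $K_b$ entries defining $R_x$ are drawn independently from $\mu_0$.

*Stopping is unlikely.* Compare with the null experiment, in which all fresh points receive label $0$ before the table is drawn. In that experiment, the locations of the fresh marks within their cells are independent of the sample, the target, the table and the random bits. The algorithm therefore requests a fresh row with probability at most $q/M$.

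By (7), the density of the true law of $(\mathcal G,H^\circ)$ with respect to its null law is

$$\prod_{x\text{ fresh}}(1-p+pR_x)\le2^{nkN}.$$

So the true probability of stopping is at most $2^{nkN}q/M$. For any fixed $N$, this tends to $0$ as $M\to\infty$. It remains to bound the error of the stopped algorithm.

*The bound in probability.* Let $\varepsilon\le1/10$ and $p=5\varepsilon$. Call block $b$ *good* if $K_b\chi\le\ln(1/p)$. In a good block,

$$\mathbb E_0R_x=1,\qquad \mathbb E_0R_x^2\le(1+\chi)^{K_b}\le1/p .$$

Since $\min\{u,1-p\}\ge u-u^2/2$ for $u\ge0$, the quantity (8) is at least $p/2$ in every good block.

We have $\phi(\varepsilon)\le\ln(1/\varepsilon)/\varepsilon$ and $\ln(1/p)\ge0.3\ln(1/\varepsilon)$. For small enough $c$, the assumption on $n$ thus gives $np\chi/k\le\ln(1/p)/10$. By Markov's inequality, each block is good with probability at least $9/10$. By Markov's inequality again, at least half of the blocks are good with probability at least $4/5$.

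Condition on an outcome of $\mathcal G$ for which this happens. By the independence established above, the number of misclassified marked points stochastically dominates $\operatorname{Bin}(\lceil kN/2\rceil-n,\,p/2)$. As $N\to\infty$, it exceeds $kNp/5=kN\varepsilon$ with probability tending to $1$. For large $N$ and then large $M$, the original algorithm therefore has error greater than $\varepsilon$ with probability at least $2/3$.

*The bound in expectation.* If $\varepsilon\le1/20$, apply the previous step with $2\varepsilon$ in place of $\varepsilon$, decreasing $c$ by a constant factor. The expected error is then at least $4\varepsilon/3$.

If $\varepsilon>1/20$, take $p=1/2$. By (7), $\operatorname{KL}(\mu_1\|\mu_0)\le\ln(1+\chi)\le\chi$. The quantity (8) now equals $\frac12\big(1-\operatorname{TV}(\mu_1^{K_b},\mu_0^{K_b})\big)$, which is at least $\frac12\big(1-\sqrt{K_b\chi/2}\big)$ by Pinsker's inequality. At most $n$ marked points are not fresh. By Jensen's inequality, the stopped algorithm has expected error at least

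$$\frac12-\frac14\sqrt{\frac{n\chi}k}-\frac n{kN}.$$

In this range $\phi(\varepsilon)=O((\frac12-\varepsilon)^2)$, so small enough $c$ gives $n\chi/k\le(\frac12-\varepsilon)^2$. For large $N$ and then large $M$, the expected error of the original algorithm exceeds $\varepsilon$. ∎

The proof uses only that $q/M\to0$. It therefore also covers ensembles whose calls grow with the instance space, as long as they involve $o(|\mathcal X|)$ distinct points.

## 4 High probability bounds

To prove Theorems 1.3 and 1.4, we need to raise the confidence of a learner at only an additive cost. We use the suffix averaging argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [ACSZ23], applied to bootstrap samples as in [Mon26]. A proof is included for completeness.

Let $B$ be an $(n_1,\varepsilon_1)$-learner, let $s\ge2n_1$, and let $S\sim P^{2s}$. A *draw* from $B$ is obtained in three steps:

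1. Choose $t$ uniformly from $\{s,\dots,2s-1\}$.
2. Sample $n_1$ points with replacement from $X_1,\dots,X_t$.
3. Run $B$ on these points.

Let $u(x)$ be the probability, given $S$, that a draw errs on $x$.

**Lemma 4.1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,*
$$\mathbb E_{X\sim P}\,u(X)\le6\varepsilon_1+\frac{4\ln(1/\delta)}s .$$

**Proof of Theorem 1.3.** Use the table learner with $k=d$ and $\gamma=10^{-3}$. We define $\widehat f$ on an input of size $n'$. On each point of the input, it copies the label of the first occurrence, which gives consistency.

If $n'/d$ is below a sufficiently large universal constant, $\widehat f$ predicts $0$ elsewhere, and (1) is trivial. Otherwise let $s=\lfloor n'/2\rfloor$. Theorem 1.1 turns $A^H$ into an $(n_1,\varepsilon_1)$-learner $B$ with

$$n_1\le s/2,\qquad \varepsilon_1=O\Big(\frac d{n'}\log\frac{n'}d\Big).$$

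Outside its input, $\widehat f$ predicts $1$ exactly when a draw from $B$, based on the first $2s$ input points, does so with probability greater than $1/2$. This rule is deterministic, and it errs only where $u(x)\ge1/2$. Its error is therefore at most $2\,\mathbb E_Xu(X)$, so Lemma 4.1 gives (1) for every $\delta$.

The output of $\widehat f$ depends on $H$ only through the rows of its input points. An ensemble run on $\widehat f$ is thus a row algorithm.

Put $\varepsilon=c'\frac dn\ln\frac nd$ with $c'\le1/10$. Then $\varepsilon\le c'\sqrt{d/n}$, so $\varepsilon\le1/10$ and $\ln(1/\varepsilon)\ge\frac12\ln(n/d)$. It follows that $d\,\phi(\varepsilon)=\Omega(n/c')$. For small enough $c'$, Lemma 3.2 gives the third property. ∎

**Proof of Theorem 1.4.** *Part 1, upper bound.* Let $B$ be the $(n_1,\varepsilon/100)$-learner from Theorem 1.1, and put

$$s=\max\{2n_1,\lceil100\ln(2/\delta)/\varepsilon\rceil\}.$$

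Since $\phi(\varepsilon/100)=O(\phi(\varepsilon))$, the sample size $2s$ is as claimed. Return the majority vote of $J=\lceil8\ln(4/(\varepsilon\delta))\rceil$ independent draws.

With probability at least $1-\delta/2$, Lemma 4.1 gives $\mathbb E_Xu(X)\le\varepsilon/10$. The points with $u(x)>1/4$ then have mass at most $\varepsilon/2$. At any other point, Hoeffding's inequality shows that the vote errs with probability at most $e^{-J/8}\le\varepsilon\delta/4$. By Markov's inequality, these errors have mass at most $\varepsilon/2$ with probability at least $1-\delta/2$.

*Part 1, lower bound.* The first term comes from Theorem 1.2. For the second, we use the standard two-point instance. Let $\mathcal X=\{x_0,x_1\}$, $P(x_1)=2\varepsilon$ and $f^\star(x_0)=0$, and let $f^\star(x_1)$ be a fair random bit.

The base learner copies its input labels and predicts $0$ elsewhere, so it does not depend on $f^\star$. Its expected error is at most $1/(em)$. This is at most $\eta$: either $\eta\ge1/e$, or $m\eta\ge C_0\Lambda(1/e)\ge1$ for large enough $C_0$.

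Any ensemble errs on $x_1$ with probability at least $\frac12(1-2\varepsilon)^n\ge\frac12e^{-3\varepsilon n}$. Hence $n\ge\ln(1/(2\delta))/(3\varepsilon)$ is necessary.

*Part 2, lower bound.* For $k=m\ge3/\gamma^2$, Lemma 3.1 shows that $A^H$ is a classical $\gamma$-weak learner. By Markov's inequality, so is the two-point learner above. Lemma 3.2 and the two-point instance give the two terms.

*Part 2, upper bound.* Run the weak learner to obtain $h$. Take a fresh sample whose size is the least odd integer that is at least $1/\gamma^2$. Return whichever of $h$ and $1-h$ makes fewer mistakes on it.

The better of the two is always chosen with probability at least $1/2$. If $h$ has error at most $1/2-\gamma$, Hoeffding's inequality raises this probability to at least $1-e^{-2}$. The expected error is thus at most

$$\tfrac12-\tfrac23(1-2e^{-2})\gamma\le\tfrac12-\tfrac\gamma3 .$$

We have obtained a $(2m,\frac12-\frac\gamma3)$-learner. The upper bound of Part 1 did not use the condition on $m$, so it applies. ∎

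**Proof of Lemma 4.1.** Let $u_t(x)$ be the error probability of a draw that uses the prefix of length $t$. It is symmetric in $X_1,\dots,X_t$. Put $Y_t=u_t(X_{t+1})$ and $\bar u_t=\mathbb E_{X\sim P}u_t(X)$. All sums below run over $s\le t<2s$, so that $\mathbb E_Xu(X)=\frac1s\sum_t\bar u_t$.

Condition on the multiset $\{X_1,\dots,X_{t+1}\}$ and on $X_{t+2},\dots,X_{2s}$. This fixes every $Y_{t'}$ with $t'>t$, and $X_{t+1}$ is a uniformly random element of the multiset. Apply the guarantee of $B$ to the uniform distribution on this multiset. A sample of size $n_1$ avoids any given index with probability at least $1-n_1/(t+1)\ge1/2$. Conditioning on this event at most doubles the probability of an error at that index. So the conditional mean of $Y_t$ is at most $2\varepsilon_1$.

Using $e^y\le1+(e-1)y$ on $[0,1]$, successively for $t=s,s+1,\dots$, we get

$$\mathbb E\exp\Big(\sum_tY_t\Big)\le e^{2(e-1)\varepsilon_1s}.$$

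Given $X_1,\dots,X_t$, the mean of $Y_t$ is $\bar u_t$. With $\kappa=1-1/e$, the inequality $e^{-y}\le1-\kappa y$ on $[0,1]$ gives

$$\mathbb E\exp\Big(\sum_t(\kappa\bar u_t-Y_t)\Big)\le1 .$$

By Cauchy–Schwarz, $\mathbb E\exp(\frac\kappa2\sum_t\bar u_t)\le e^{(e-1)\varepsilon_1s}$. Markov's inequality finishes the proof, since $2(e-1)/\kappa=2e\le6$ and $2/\kappa\le4$. ∎

## A Calculations deferred from Section 3

### A.1 The second claim of Lemma 3.1

Let $D_2$ be the error of $A^H$ minus its conditional expectation given $Z$. By (6), the error is at most

$$E=\frac{1-\beta}2+\frac\beta2U+D_1+D_2,$$

and we showed that $\mathbb EE\le1/2-2\gamma$.

Reveal first the blocks of the $Z_i$, then the $Z_i$ themselves, and then the learner's coins. The variables $U-\mathbb EU$, $D_1$ and $D_2$ are martingale differences for these three steps, so they are uncorrelated. We bound their variances in turn, using $u(1-u)^k\le1/(ek)$.

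The events $\{k_b=0\}$ have nonpositive covariances, because $1-\pi_b-\pi_{b'}\le(1-\pi_b)(1-\pi_{b'})$. Hence

$$\operatorname{Var}U\le\sum_b\pi_b^2(1-\pi_b)^k\le\frac1{ek}.$$

Given the blocks of the $Z_i$, the variables $\bar\ell(Z_i)\in[0,1]$ are independent. Also, $\mathbb E\frac1{k_b+1}\le\frac1{(k+1)\pi_b}$. Hence

$$\mathbb ED_1^2\le\sum_b\frac{\pi_b^2}4\,\mathbb E\frac{\mathbf 1\{k_b\ge1\}}{k_b}\le\sum_b\frac{\pi_b^2}4\,\mathbb E\frac2{k_b+1}\le\frac1{2k}.$$

Given $Z$, only the labels of points outside $Z$ are random, and they are independent. Hence

$$\mathbb ED_2^2\le\frac14\sum_xQ(x)^2(1-Q(x))^k\le\frac1{4ek}.$$

Together these give $\operatorname{Var}E\le1/k$. By Chebyshev's inequality, $\Pr[E>1/2-\gamma]\le1/(k\gamma^2)$. ∎

### A.2 Proof of (7)

Since $\gamma\le10^{-3}$, we have $a=32\gamma/(1-24\gamma)\le33\gamma\le0.033$. In particular, $(1-a)^{-10}\le3/2$.

The variable $a+(1-a)V$ has density $30(v-a)^2(1-v)^2/(1-a)^5$ on $[a,1]$. Therefore, for $v\in(0,1)$,

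$$\rho(\lambda v)=\frac{\max\{0,1-a/v\}^2}{(1-a)^5}\le2 .$$

For $t\ge0$ we have $0\le1-\max\{0,1-t\}^2\le2t$. Moreover, $\mathbb EV^{-2}=30\int_0^1(1-v)^2\,dv=10$. It follows that

$$
\mathbb E_{\mu_0}\rho^2-1=\operatorname{Var}_{\mu_0}\rho\le(1-a)^{-10}\,\mathbb E\,(2a/V)^2\le60a^2\le10^5\gamma^2 .
$$

This proves (7). ∎
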